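# Uncapacitated lot-sizing with remanufacturing: approximation schemes and a matching conditional lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In economic lot-sizing with remanufacturing, demand is met from new items and from returned items that have been restored. The problem is known to be $\mathcal{NP}$-hard with separate and with joint set-ups. For general costs it has no fully polynomial time approximation scheme (FPTAS) unless $\mathcal P=\mathcal{NP}$. We determine how well it can be approximated when lots are uncapacitated and the set-up, unit production and unit holding costs are nonnegative and may vary over time. For both set-up structures, we compute a plan within a factor $1+\varepsilon$ of the optimum in time $2^{O(1/\varepsilon)}L^{O(1)}$, where $L$ is the input length. Under the Exponential Time Hypothesis, time $2^{o(1/\varepsilon)}L^{O(1)}$ is impossible. We also give an FPTAS for instances in which each of the two holding costs grows over time by at most a polynomial factor. This includes the $\mathcal{NP}$-hard case of separate set-ups and time-invariant costs.

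**Keywords:** Lot-sizing, remanufacturing, approximation schemes, computational complexity

## 1 Introduction

A manufacturer that takes back used products has two ways of serving its customers: it can make new items, or it can restore returned ones. The economic lot-sizing problem with remanufacturing is a basic model of this choice in reverse logistics. Demands and returns are known for each of $T$ periods. Returns wait in one inventory until they are remanufactured. They then join the new items in a second inventory, that of the serviceables, from which demand is met. The aim is to minimize the total of set-up, production and holding costs.

Teunter et al. (2006) distinguish two variants. In the first, ELSRs, each process has its own set-up cost. In the second, ELSRj, one set-up serves both. Retel Helmrich et al. (2010) prove that ELSRs is $\mathcal{NP}$-hard even for time-invariant costs (see also Van den Heuvel, 2004), and that ELSRj is $\mathcal{NP}$-hard for general costs. Arulselvan et al. (2022) strengthen this by ruling out an FPTAS for the problem with general costs, unless $\mathcal P=\mathcal{NP}$. These results do not say whether a polynomial algorithm can guarantee an error of one percent, or indeed any constant ratio.

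We answer this question for uncapacitated lots and nonnegative costs. Let $L$ be the binary length of the input.

- Both variants can be approximated within a factor $1+\varepsilon$ in time $2^{O(1/\varepsilon)}L^{O(1)}$, with all costs varying over time (Theorem 4).
- Neither can be approximated within this factor in time $2^{o(1/\varepsilon)}L^{O(1)}$, unless the Exponential Time Hypothesis (ETH) fails (Theorems 2 and 3).
- If neither holding cost ever exceeds $\Lambda$ times one of its own earlier values, then time polynomial in $L$, $\Lambda$ and $1/\varepsilon$ suffices (Theorem 10). In particular, ELSRs with time-invariant costs has an FPTAS.

The first result is our main contribution. The lower bound needs only a small change to the reductions of Retel Helmrich et al. (2010). We include it because it shows that, under ETH, the exponent $O(1/\varepsilon)$ has the right order.

We know of no earlier approximation scheme for the hard cases of the problem. Algorithmic work has mostly concerned special cases and heuristics. Teunter et al. (2006) solve ELSRj with time-invariant costs in polynomial time, and Arulselvan et al. (2022) give a polynomial algorithm under other assumptions on the costs. Golany et al. (2001) and Yang et al. (2005) study a model with disposal and concave costs, for which they prove hardness results; the latter paper also gives a heuristic. Kilic and Van den Heuvel (2019) use the network flow structure to decompose the problem into exponentially many tractable subproblems, and obtain heuristics by evaluating polynomially many of them. Sim (2025) bounds the cost ratio of a policy that gives priority to remanufacturing, under an assumption on the returns.

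We borrow several ideas. Splitting an extreme flow into blocks goes back to Zangwill (1968), and it is close to the decomposition of Kilic and Van den Heuvel (2019). Van Hoesel and Wagelmans (2001) index a lot-sizing recursion by a rounded budget. Kellerer et al. (2003) approximate SUBSET SUM by storing extreme attainable values. We also use a colouring theorem of Asinowski et al. (2013), whose cheapest colour class serves as a weighted $\varepsilon$-net (compare Varadarajan, 2010). The new step is to show that adding set-ups of small total cost to an optimal plan allows its inventory, at the end of any block but the last, to be moved to a point of a small grid that is computable in advance.

Section 2 defines the problems and their network. Section 3 proves the lower bounds, Section 4 develops the approximation schemes, and Section 5 lists some open questions.

## 2 The formulation

### 2.1 Separate set-ups

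We use the notation of Retel Helmrich et al. (2010). The parameters of period $t$ are nonnegative integers:

- $d_t$ is the demand and $r_t$ the number of returns, with $D_{i,j}=\sum_{t=i}^j d_t$ and $R_{i,j}=\sum_{t=i}^j r_t$;
- $h^s_t$ and $h^r_t$ are the costs of holding one serviceable and one return;
- $p^m_t$ and $p^r_t$ are the costs of manufacturing and remanufacturing one item;
- $K^m_t$ and $K^r_t$ are the set-up costs of the two processes.

A *set-up* is a pair $(\alpha,t)$ with $\alpha\in\{m,r\}$, and $\alpha$ is its *type*. A set $Y$ of set-ups costs $K(Y)=\sum_{(\alpha,t)\in Y}K^\alpha_t$. A *plan* consists of such a set, production quantities $x^m_t,x^r_t$ and inventories $I^s_t,I^r_t$ that satisfy the constraints below. ELSRs is the problem

$$\min\ K(Y)+\sum_{t=1}^T\left(p^m_tx^m_t+p^r_tx^r_t+h^s_tI^s_t+h^r_tI^r_t\right)\tag{1}$$

subject to $I^s_0=I^r_0=0$ and, for $t=1,\dots,T$,

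$$I^s_t=I^s_{t-1}+x^m_t+x^r_t-d_t,\tag{2}$$

$$I^r_t=I^r_{t-1}-x^r_t+r_t,\tag{3}$$

$$x^\alpha_t=0\ \text{ if }(\alpha,t)\notin Y,\qquad x^m_t,x^r_t,I^s_t,I^r_t\ge0.\tag{4}$$

We write OPT for the optimal value. A *lot* is a set-up with a positive production quantity.

Lots are uncapacitated here. The mixed integer program of Retel Helmrich et al. (2010) uses $D_{t,T}$ as a big-$M$ coefficient, which also bounds production in period $t$. This makes no difference when $h^s_t\ge h^r_t$ for all $t$. In that case, items that are never sold can be left unproduced at no extra cost, after which $x^m_t+x^r_t\le D_{t,T}$. It also makes no difference when $I^s_T=0$ is required, a version that Theorem 4 covers by taking $h^s_T$ large. We do not treat $D_{t,T}$ as a binding capacity.

### 2.2 Joint set-ups

In ELSRj, a cost $K_t$ is paid once in each period with a set-up. To handle both variants together, we allow

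$$K(Y)=\sum_{(\alpha,t)\in Y}K^\alpha_t+\sum_{t:\ (m,t)\in Y\text{ or }(r,t)\in Y}K_t ,$$

with nonnegative integers $K_t$. ELSRs has $K_t=0$, and ELSRj has $K^m_t=K^r_t=0$. The *price* of $(\alpha,t)$ is $K_t+K^\alpha_t$. Adding a set-up to $Y$ increases $K(Y)$ by at most its price.

### 2.3 The network

Equations (2) and (3) express flow conservation at nodes $v^s_t$ and $v^r_t$. One more node, $o$, represents the outside. Period $t$ has four arcs, which we name after their variables:

$$x^m_t:o\to v^s_t,\qquad x^r_t:v^r_t\to v^s_t,\qquad I^s_t:v^s_t\to v^s_{t+1},\qquad I^r_t:v^r_t\to v^r_{t+1}.$$

Let $N_t$ be the network of periods $1,\dots,t$, with the arcs $I^s_t$ and $I^r_t$ redirected to $o$. For fixed $Y$, the problem is a minimum cost flow problem in $N_T$. Hence any plan can be replaced in polynomial time by an integral plan that costs no more, and OPT is an integer.

A *breakpoint* of a plan is a time $b\in\{0,\dots,T-1\}$ with $I^s_b=0$ or $I^r_b=0$. The breakpoints divide the horizon into *blocks* $\{b'+1,\dots,b\}$. Here $b'$ is a breakpoint, and $b$ is the next breakpoint, or $T$ if there is none. The following is a standard property of extreme flows.

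**Lemma 1** *Some optimal plan has integral flows, each at most $D_{1,T}+R_{1,T}$, and has at most two lots in each block.*

**Proof** Fix an optimal set of set-ups and take an optimal basic flow. Its positive arcs form a forest. The flow on such an arc is the absolute net supply of a set of nodes not containing $o$, which gives the first claim. Within a block, the nodes $v^s_t$ are joined by positive inventory arcs, and so are the nodes $v^r_t$. Two lots of the same type in a block would therefore close a cycle. $\square$

## 3 Complexity results

### 3.1 Separate set-ups

ETH (see Impagliazzo et al., 2001) excludes algorithms for 3-SAT that are subexponential in the number of variables. We use it through the following problem.

**Problem SUBSET SUM:** Given positive integers $a_1,\dots,a_n$ and $A$, is there a set $S\subseteq\{1,\dots,n\}$ with $\sum_{i\in S}a_i=A$?

Under ETH, this problem cannot be decided in time $2^{o(n)}$ times a polynomial in its input length (Jansen et al., 2016). We modify the reduction of Retel Helmrich et al. (2010) so that the cost threshold is $n$. The qualitative consequence, that there is no FPTAS for general costs, is due to Arulselvan et al. (2022).

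**Theorem 2** *Unless ETH fails, ELSRs cannot be approximated within a factor $1+\varepsilon$ in time $2^{o(1/\varepsilon)}L^{O(1)}$. This holds even if all costs lie in $\{0,1,2\}$ and are time-invariant except for $h^r_T$.*

**Proof** Take $T=n$, $d_t=a_t$, $K^m_t=K^r_t=1$, $p^m_t=p^r_t=0$ and $h^s_t=2$. Let $r_1=A$, with no later returns. Let $h^r_T=1$ and $h^r_t=0$ for $t<T$.

Consider an integral plan. Charge to period $t$ its set-up costs and the cost of holding the serviceables that enter it. Since $d_t>0$, this charge is at least 1. It equals 1 only if no serviceables enter and there is exactly one set-up. A plan of cost at most $n$ has this property in every period, and it also has $I^s_T=I^r_T=0$. The demands of its remanufacturing periods therefore add up to $A$. Conversely, given a solution $S$, remanufacturing $a_t$ items for $t\in S$ and manufacturing $a_t$ items for $t\notin S$ costs $n$.

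Thus $\mathrm{OPT}=n$ for yes-instances and $\mathrm{OPT}\ge n+1$ otherwise. An approximation with $\varepsilon=1/(n+1)$ tells the two cases apart. $\square$

### 3.2 Joint set-ups

For joint set-ups we split each period in two, as Retel Helmrich et al. (2010) do.

**Theorem 3** *Unless ETH fails, ELSRj cannot be approximated within a factor $1+\varepsilon$ in time $2^{o(1/\varepsilon)}L^{O(1)}$, even if all costs lie in $\{0,1,2\}$.*

**Proof** Take $T=2n$ and $K_t=1$. Period $2i-1$ has $(d,p^m,p^r,h^s)=(0,2,0,0)$, and period $2i$ has $(d,p^m,p^r,h^s)=(a_i,0,2,2)$. The only returns are $r_1=A$, and the only nonzero holding cost for returns is $h^r_T=1$.

In an integral plan, charge to each pair $(2i-1,2i)$ its set-up and production costs and the cost of holding the serviceables that enter it. The charge is at least 1. It equals 1 only if no serviceables enter and the pair either only remanufactures, in its first period, or only manufactures, in its second. The proof now ends as for Theorem 2. $\square$

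## 4 Approximation schemes

The instances above are hard because each demand must come entirely from one process. A second set-up in a period with a large demand would allow that demand to be split, and would absorb errors made in periods with smaller demands. We show that a similar relaxation is available in every instance, at all orders of magnitude simultaneously, for a small fraction of the optimal cost.

**Theorem 4** *For every instance of (1)–(4), with separate or joint set-ups, and every $0<\varepsilon\le1$, an integral plan of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time $2^{O(1/\varepsilon)}L^{O(1)}$.*

The proof takes up Sections 4.1–4.4. Let $B$ be the smallest power of two with $B\ge\max\{1,\mathrm{OPT}\}$. The plan that manufactures each demand in its own period bounds OPT, so there are $O(L)$ candidates for $B$. The algorithm tries all of them and returns the best plan found. We analyse the run with the correct value. Put

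$$k=\lceil20/\varepsilon\rceil,\qquad \eta=\frac{B}{kT},\qquad\delta=\frac1{kT^2}.$$

The set of *scales* is $\mathcal S=\{1,2,4,\dots,\bar\sigma\}$, where $\bar\sigma$ is the smallest power of two exceeding $D_{1,T}+R_{1,T}$.

For the analysis, fix an optimal plan $x^*$ as in Lemma 1. Let $I^*_t\in\mathbb R^2$ be its pair of inventories at the end of period $t$, and let $e_s,e_r$ be the unit vectors of the two inventories.

### 4.1 Regions and peaks

For real $\sigma>0$, call an arc *$\sigma$-cheap* if its unit cost is at most $B/\sigma$. Call it *$\sigma$-wide* if its flow in $x^*$ is at least $\sigma$. Since $\mathrm{OPT}\le B$, every $\sigma$-wide arc is $\sigma$-cheap.

Cut the horizon between $t$ and $t+1$ whenever the arc $I^s_t$ is not $\sigma$-cheap. The resulting intervals are the *$\sigma$-regions*. Increasing $\sigma$ refines this partition. The *top* of a region is its earliest period of maximum demand.

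For $d_t>0$, put $\sigma_t=d_t/(2T)$ and let $U_t$ be the $\sigma_t$-region containing $t$. We call $t$ a *peak* if it is the top of $U_t$. A set-up $(\alpha,i)$ is *eligible* for a peak $t$ if $i\in U_t$, $i\le t$, and the arc $x^\alpha_i$ is $\sigma_t$-cheap. Fix an eligible set-up of least price. It is the *default* of $t$, and its price is denoted by $\kappa_t$. Regions, peaks and defaults can be computed without knowing $x^*$.

Now let $x^*$ serve its demands in first-in-first-out order. It has at most $2T$ lots, so each period $t$ with $d_t>0$ receives at least $\sigma_t$ items from a single lot $(\alpha,i)$ with $i\le t$. Fix such a lot. We call it the *source* of $t$, and we call $\alpha$ the *type* of $t$. Then

$$x^\alpha_i,\ I^s_i,\dots,I^s_{t-1}\ \text{ are $\sigma_t$-wide.}\tag{5}$$

A peak *deviates* if its type differs from that of its default.

**Lemma 5**

*(a) If the top $t$ of a $\sigma$-region has $d_t\ge2T\sigma$, then $t$ is a peak.*

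*(b) The intervals $U_t$ of distinct peaks are disjoint.*

*(c) The source of each peak is eligible for it, and the sum of $\kappa_t$ over all peaks is at most $B$.*

**Proof** (a) Since $\sigma_t\ge\sigma$, the interval $U_t$ is contained in the $\sigma$-region.

(b) Suppose that $U_t$ and $U_{t'}$ meet, with $d_t\le d_{t'}$. Then $U_{t'}\subseteq U_t$. As $t$ is the top of $U_t$, we get $d_t=d_{t'}$. Hence $U_t=U_{t'}$ and $t=t'$.

(c) Eligibility follows from (5), because wide arcs are cheap. By (b), the sources of distinct peaks lie in distinct periods. Their prices therefore add up to at most the set-up cost of $x^*$. $\square$

The algorithm discards a candidate for $B$ if some peak has no eligible set-up, or if $\sum_t\kappa_t>B$.

### 4.2 The additional set-ups

We shall add to $x^*$ the defaults of some deviating peaks. We choose them so that, wherever none is added, the deviating peaks form one of a limited number of patterns. The tool is the following result.

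**Lemma 6** (Asinowski et al., 2013, Theorem 3.1) *Suppose that finitely many distinct points are inserted on a line, one at a time. They can be coloured with $k$ colours so that, at every moment, any $3k-2$ consecutive points among those present include all colours.*

For a possibly empty interval $X$ of periods and $\sigma>0$, let

$$Z(X,\sigma)=\{t\in X:\ t\text{ is a deviating peak and }\sigma_t\ge\sigma\}.$$

**Lemma 7** *Without knowing $x^*$, one can list for each interval $X$ a family $\mathcal D(X)$ of at most $2^{12k}(2kT)^2$ sets of peaks, in time $2^{O(k)}L^{O(1)}$, with the following property. There is a set $F$ of deviating peaks with $\sum_{t\in F}\kappa_t\le5B/k$ such that, for all $X$ and $\sigma$,*

$$Z(X,\sigma)\cap F=\emptyset\quad\Longrightarrow\quad Z(X,\sigma)\in\mathcal D(X).$$

**Proof** Call a peak *light* if $\kappa_t\le\eta$, and *heavy* otherwise. Divide the heavy peaks into $q=\lceil\log_2(kT)\rceil$ classes, where class $i$ consists of the peaks with $2^{i-1}\eta<\kappa_t\le2^i\eta$.

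Number the $n_i$ peaks of class $i$ chronologically. A *group* is a set of peaks of one class $i$ with numbers $a2^j+1,\dots,(a+1)2^j$, for integers $a,j\ge0$ with $(a+1)2^j\le n_i$. Class $i$ has at most $2n_i$ groups. For a set $Z$ of heavy peaks in $X$, let $\nu_X(Z)$ be the number of groups that are contained in $X$ and meet $Z$. Define $\mathcal D(X)$ as the family of such sets with $\nu_X(Z)\le3k$.

*The size of $\mathcal D(X)$.* The maximal groups contained in $X$ partition the heavy peaks in $X$. As in any dyadic decomposition of an interval, each class has at most two maximal groups of each size $2^j$.

Suppose that $Z$ meets a maximal group of size $2^j$. The subgroups that meet $Z$ form a binary tree with at least $j+1$ nodes, and this tree determines $Z$ within the group. There are at most $4^n$ binary trees with $n$ nodes. Summing over all sets $Z$ of heavy peaks in $X$, we obtain

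$$\sum_Z16^{-\nu_X(Z)}\le\prod_{j\ge0}\Big(1+\sum_{n>j}4^{-n}\Big)^{2q}\le e^{8q/9}\le4^q\le(2kT)^2 .$$

Hence $|\mathcal D(X)|\le16^{3k}(2kT)^2$. The family is closed under taking subsets. A depth-first search that adds peaks chronologically therefore lists it with at most $T$ membership tests per member.

*The set $F$.* For each group that contains a deviating peak, put a token on one of its deviating peaks of largest demand. A token on $t$ has weight $\kappa_t$. By Lemma 5(c), the total weight is at most

$$\sum_i2n_i2^i\eta\le4\sum_t\kappa_t\le4B .$$

Place the tokens at distinct points of a line, in chronological order of their peaks. Insert them in order of nonincreasing demand, and colour them by Lemma 6. Some colour has total weight at most $4B/k$. Let $F$ consist of the peaks that carry a token of this colour, together with all light deviating peaks. Then $\sum_{t\in F}\kappa_t\le4B/k+T\eta=5B/k$.

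Suppose that $Z=Z(X,\sigma)$ misses $F$. Then all its peaks are heavy. Consider the moment at which exactly the tokens on peaks with $\sigma_t\ge\sigma$ are present. The tokens on $Z$ are then consecutive, and they lack one colour. So there are fewer than $3k-2$ of them. Every group that is contained in $X$ and meets $Z$ has its token on a peak of $Z$. Therefore $\nu_X(Z)\le3k$. $\square$

Fix this set $F$. Call a set-up *open* if it is a lot of $x^*$ or the default of a peak in $F$. The flow $x^*$ with all open set-ups costs at most $\mathrm{OPT}+5B/k$.

Each block contains at most six open set-ups. To see this, recall that the intervals $U_t$ of the peaks are disjoint, and that each contains a lot of $x^*$. By Lemma 1, a block contains at most two of these intervals, and it meets at most two others. Thus it contains at most four defaults in addition to at most two lots.

### 4.3 A grid of inventory levels

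Call an arc *open* if it is an inventory arc or belongs to an open set-up. A *$\sigma$-step* traverses an open $\sigma$-cheap arc forwards, or a $\sigma$-wide arc backwards. A $\sigma$-wide arc can thus be traversed in either direction. A *$\sigma$-cycle* of $N_t$ is a simple cycle of the underlying undirected multigraph, traversed by $\sigma$-steps.

The *effect* of such a cycle is the change in $(I^s_t,I^r_t)$ when one unit is sent around it. Both of these arcs end at $o$, so a nonzero effect belongs to

$$E=\{\pm e_s,\ \pm e_r,\ \pm(e_s-e_r)\}.$$

For $u\in E$, let $\omega_t(u)$ be the largest $\sigma\in\mathcal S$ for which $N_t$ has a $\sigma$-cycle with effect $u$. Put $\omega_t(u)=0$ if there is none, and put $\omega_0=0$. These numbers measure how freely the inventories of $x^*$ at time $t$ can be varied.

We now define the grid. Take a scale $\sigma$ and periods $f\le l$. Let $X$ be the union of the $\sigma$-regions that lie strictly between $f$ and $l$; it is an interval. Given $Z\in\mathcal D(X)$, the *predicted type* of a peak is the type of its default if the peak is not in $Z$, and the other type if it is. Let $M(\sigma,f,l,Z)$ be the total demand of those $\sigma$-regions in $X$ whose top has demand at least $2T\sigma$ and predicted type $m$. This is well defined by Lemma 5(a).

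The *$\sigma$-bases* are the integers

$$0,\qquad R_{a,b},\qquad R_{a,b}-D_{f,l}+M(\sigma,f,l,Z),$$

for all $a\le b$, $f\le l$ and $Z\in\mathcal D(X)$. With $\Delta_\sigma=\max\{1,\lfloor\delta\sigma/2\rfloor\}$, define

$$G=\{\beta+j\Delta_\sigma:\ \sigma\in\mathcal S,\ \beta\text{ a $\sigma$-base},\ j\in\mathbb Z,\ |j|\Delta_\sigma\le9T^2\sigma\}.$$

Since $\Delta_\sigma\ge\delta\sigma/4$, we have $|j|\le36kT^4$. So $G$ can be listed in time $2^{O(k)}L^{O(1)}$, without knowing $x^*$.

**Lemma 8** *Let $b\ge1$ be a breakpoint of $x^*$, and write $I^*_b=z_be_\varphi$ with $\varphi\in\{s,r\}$. Then the interval*

$$J^*_b=\big[\,z_b-\delta\,\omega_b(-e_\varphi),\ z_b+\delta\,\omega_b(e_\varphi)\,\big]$$

*contains a point of $G$.*

**Proof** Put $w=\max\{\omega_b(e_\varphi),\omega_b(-e_\varphi)\}$. Let $\sigma$ be the smallest scale exceeding $\min\{z_b,w\}$. It exists because $z_b<\bar\sigma$. We shall find a $\sigma$-base $\beta$ with

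$$|z_b-\beta|\le8T^2\sigma.\tag{6}$$

This suffices. If $\Delta_\sigma=1$, then the integer $z_b$ is itself in $G$. Otherwise $\sigma>1$, so $w\ge\sigma/2$. Then $J^*_b$ contains an interval of length $\Delta_\sigma\le\sigma$ with endpoint $z_b$, and by (6) that interval contains a point of $G$.

If $z_b<\sigma$, take $\beta=0$. From now on assume $z_b\ge\sigma$, so that $w<\sigma$. We work in $N_b$, and the words wide, cheap and region refer to $\sigma$. Call the arcs other than $I^s_b$ and $I^r_b$ *inner*, and let $v=v^\varphi_b$. Then:

$$\text{no walk of $\sigma$-steps on inner arcs leads from $o$ to $v$, or from $v$ to $o$.}\tag{7}$$

Indeed, such a walk would contain a simple path with the same ends. Together with the wide arc $I^\varphi_b$, this path would form a $\sigma$-cycle with effect $\pm e_\varphi$, contrary to $w<\sigma$.

Let $C$ be the set of nodes connected to $v$ by wide inner arcs, ignoring directions. By (7), $o\notin C$. Let $a$ be the first period with a node in $C$. Because $C$ is connected and avoids $o$,

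$$v^s_t\in C\ \text{ or }\ v^r_t\in C\qquad\text{for every }t\in[a,b].\tag{8}$$

Apart from $I^\varphi_b$, every arc with exactly one end in $C$ carries less than $\sigma$; the other inventory arc of period $b$ carries zero. Flow conservation on $C$ gives

$$\Big|\,z_b-\sum_{t:\,v^r_t\in C}r_t+\sum_{t:\,v^s_t\in C}d_t\,\Big|\le4T\sigma.\tag{9}$$

*The returns in $C$.* Suppose that $t\in[a,b]$ and $v^r_t\notin C$. Take the largest $\tau\le b$ such that $v^r_t,\dots,v^r_\tau$ all lie outside $C$. By (8), none of the arcs $x^r_t,\dots,x^r_\tau$ is wide. Nor is $I^r_\tau$ wide: if $\tau<b$, it enters $C$, and if $\tau=b$, then $\varphi=s$ and it carries zero. The returns $r_t$ must leave through these arcs, so $r_t\le(T+1)\sigma$. Hence

$$\Big|R_{a,b}-\sum_{t:\,v^r_t\in C}r_t\Big|\le2T^2\sigma.\tag{10}$$

If $C$ contains no node $v^s_t$, then (6) holds with $\beta=R_{a,b}$. Otherwise let $f$ and $l$ be the first and last periods with $v^s_t\in C$. Let $X$ be the union of the regions strictly between them.

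*The demands in $C$.* Call a period $t\le b$ *large* if $d_t\ge2T\sigma$. For a large period, the arcs in (5) are wide and inner. We make two observations.

(i) *For a large period $t\in[f,l]$, we have $v^s_t\in C$ if and only if $t$ has type $r$.*

If $t$ has type $m$, then $v^s_t$ is connected to $o$ by wide inner arcs, so it is not in $C$. If $t$ has source $(r,i)$, then wide inner arcs connect $v^r_i,v^s_i,\dots,v^s_t$. One of these nodes lies in $C$. This follows from (8) if $i\ge f$, and from $v^s_f\in C$ if $i<f$.

(ii) *A region that contains a large period $t$ of type $m$ contains no period $t'$ with $v^s_{t'}\in C$.*

If $t\le t'$, we could walk from $o$ to $v^s_t$ along (5), forwards on cheap arcs to $v^s_{t'}$, and within $C$ to $v$. If $t'<t$, we could walk from $v$ to $v^s_{t'}$, forwards to $v^s_t$, and backwards along (5) to $o$. Both walks contradict (7).

Let $t\in[f,l]$ be large with $v^s_t\notin C$. By (i) and (ii), its region contains neither $f$ nor $l$, so the region lies in $X$. By (ii) and (i), all large periods of that region have type $m$, including its top. Conversely, if a region in $X$ has a large top of type $m$, then by (ii) none of its nodes $v^s_t$ is in $C$.

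Let $M^*$ be the total demand of the regions in $X$ with a large top of type $m$. We have shown that deleting these regions from $[f,l]$ leaves a set that differs from $\{t:v^s_t\in C\}$ only in periods that are not large. Thus

$$\Big|D_{f,l}-M^*-\sum_{t:\,v^s_t\in C}d_t\Big|\le2T^2\sigma.\tag{11}$$

*The value of $M^*$.* Put $Z=Z(X,\sigma)$, and suppose that some peak $t\in Z$ belongs to $F$. Its default $(\alpha,i)$ is open. Since $\sigma_t\ge\sigma$, the arcs $x^\alpha_i,I^s_i,\dots,I^s_{t-1}$ are cheap, and $i\in U_t\subseteq X\subseteq[a,b]$.

If $\alpha=m$, then $t$ has type $r$, so $v^s_t\in C$ by (i). We can then walk from $o$ through $v^s_i$ and $v^s_t$ to $v$.

If $\alpha=r$, then $t$ has type $m$. By (8), we can walk from $v$ to $v^s_i$, using the arc $x^r_i$ if necessary. From there we continue forwards to $v^s_t$ and backwards along (5) to $o$.

Both cases contradict (7). Hence $Z\cap F=\emptyset$, and $Z\in\mathcal D(X)$ by Lemma 7. For this $Z$, the predicted type of every large peak in $X$ is its true type, so $M^*=M(\sigma,f,l,Z)$. Now (9)–(11) give (6) for the $\sigma$-base $\beta=R_{a,b}-D_{f,l}+M^*$. $\square$

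### 4.4 The dynamic program

We cannot simply round inventories to $G$, because later periods may depend on their exact values. Instead, we store whole intervals of attainable inventories, and merge intervals that share a grid point. We also record a polygon by which each stored inventory can be varied.

A *shape* is a map $\omega:E\to\mathcal S\cup\{0\}$. There are $(|\mathcal S|+1)^6$ shapes. Define

$$H(\omega)=\operatorname{conv}\big(\{0\}\cup\{\omega(u)u:u\in E\}\big),\qquad\lambda_t=(T-t)\delta .$$

A *state* is a tuple $(t,c,\varphi,\omega,g)$, consisting of a time $1\le t<T$, a budget $c\in\{0,\dots,2kT\}$, an index $\varphi\in\{s,r\}$, a shape $\omega$ and a point $g\in G$. It stores an interval $J$, initially empty. Its *cell* is the convex set

$$Q=\{ze_\varphi+\xi:\ z\in J,\ \xi\in\lambda_tH(\omega)\}.$$

There is also an initial state, with $t=c=0$ and cell $\{(0,0)\}$. We maintain the following invariant:

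$$\text{every point of $Q$ is the final inventory of a plan for periods $1,\dots,t$ of cost at most $c\eta$.}\tag{12}$$

*Transitions.* Process the states in order of time. Take a state with time $t'$, budget $c'$ and nonempty cell $Q'$. Consider every time $t$ with $t'<t<T$, every budget $c\ge c'$, and every set $Y$ of at most six set-ups in periods $t'+1,\dots,t$.

Let $P$ be the set of inventory vectors at time $t$ that can be reached from a point of $Q'$ with the set-ups $Y$, at a cost of at most $(c-c')\eta$ in these periods, including $K(Y)$. This set is the projection of an explicit polyhedron, so it is convex. For every $\varphi$ and $\omega$, compute

$$\{z\in[0,2\bar\sigma]:\ ze_\varphi+\lambda_tH(\omega)\subseteq P\}.\tag{13}$$

By convexity, it suffices to impose the inclusion for the seven points that generate $H(\omega)$. So (13) is empty or a closed interval. Its endpoints are found by two linear programs, each with seven copies of the description of $P$.

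Round the endpoints inwards to integers. For each $g\in G$ in the resulting interval, replace the interval of the state $(t,c,\varphi,\omega,g)$ by its union with this one. All intervals merged into that state contain $g$, so their union is an interval. The invariant (12) is preserved.

*The last block.* Take any state with time $t'$, budget $c'$ and nonempty cell $Q'$, and any set of at most six set-ups in periods $t'+1,\dots,T$. A linear program finds the cheapest feasible completion from a point of $Q'$ with these set-ups, if there is one. Add $c'\eta$ to its cost. The *value* of the dynamic program is the smallest number obtained in this way.

Let $\Gamma_b$ be the cost in periods $1,\dots,b$ of the flow $x^*$ with all open set-ups. Recall that $\Gamma_T\le\mathrm{OPT}+5B/k$.

**Lemma 9** *For every breakpoint $b$ of $x^*$, there is a state with time $b$ and budget $c$ such that $c\eta\le\Gamma_b+5b\eta$ and the cell contains $I^*_b+\lambda_bH(\omega_b)$.*

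**Proof** For $b=0$, take the initial state. Let $b'<b$ be consecutive breakpoints, and suppose that the claim holds for $b'$ with budget $c'$ and cell $Q'$. Let $Y$ consist of the open set-ups of the block $\{b'+1,\dots,b\}$, so $|Y|\le6$. Put

$$c=c'+\big\lceil(\Gamma_b-\Gamma_{b'})/\eta\big\rceil+4(b-b').$$

Then $c\eta\le\Gamma_b+5b\eta\le B+10B/k\le2B$, so $c$ is an admissible budget. We first show that the set $P$ of this transition satisfies

$$I^*_b+\lambda_{b'}H(\omega_b)\subseteq P.\tag{14}$$

Following $x^*$ shows that $I^*_b\in P$. Now take $u\in E$ with $\sigma=\omega_b(u)>0$, and a $\sigma$-cycle of $N_b$ with effect $u$. Send $\lambda_{b'}\sigma$ units around it. Flows stay nonnegative, because $\lambda_{b'}\le1$ and the backward arcs are $\sigma$-wide. Only open arcs are used. The cost on each of the $4(b-b')$ arcs of the block rises by at most $\lambda_{b'}B\le\eta$. The new flow in the block therefore respects the budget.

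We must check that its starting inventory lies in $Q'$. This is clear if the cycle has no arc in periods $1,\dots,b'$. Otherwise, view its arcs in those periods as arcs of $N_{b'}$. Every node other than $o$ meets zero or two of them, so $o$ meets an even number. The original cycle passes through $o$ on an inventory arc of period $b$, so it contains at most one manufacturing arc. Hence $o$ meets at most three of these arcs in $N_{b'}$, and therefore at most two. These arcs contain no cycle avoiding $o$, because they are a proper part of the original cycle. They thus form a single $\sigma$-cycle of $N_{b'}$ through $o$, which uses $I^s_{b'}$ or $I^r_{b'}$.

The effect $u'$ of this cycle is nonzero, and $\omega_{b'}(u')\ge\sigma$. So the starting inventory is

$$I^*_{b'}+\lambda_{b'}\sigma u'\in I^*_{b'}+\lambda_{b'}H(\omega_{b'})\subseteq Q'.$$

Therefore $I^*_b+\lambda_{b'}\sigma u\in P$, and (14) follows by convexity.

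Write $I^*_b=z_be_\varphi$. The set $H(\omega_b)$ is convex and contains $0$, and $\delta+\lambda_b\le\lambda_{b'}$. Hence, for every $z\in J^*_b$,

$$ze_\varphi+\lambda_bH(\omega_b)\subseteq I^*_b+(\delta+\lambda_b)H(\omega_b)\subseteq P.$$

In particular $z\ge0$, and also $z\le z_b+\delta\bar\sigma\le2\bar\sigma$. So the interval (13) for $\varphi$ and $\omega_b$ contains $J^*_b$. By Lemma 8, it contains both $z_b$ and some $g\in G$. These are integers, so they survive the rounding. The state $(b,c,\varphi,\omega_b,g)$ has the required properties. $\square$

**Proof of Theorem 4** Apply Lemma 9 to the last breakpoint, and follow $x^*$ in the last block. This shows that the value of the dynamic program is at most

$$\Gamma_T+5T\eta\le\mathrm{OPT}+10B/k\le\mathrm{OPT}+\varepsilon B/2.$$

We recover a plan that costs at most this value by working backwards. Given a point $ze_\varphi+\xi$ of a cell, choose a transition into that state whose interval contains $z$. A linear program then gives the flows in the periods of this transition, and a starting point in the preceding cell, again in the form $z'e_{\varphi'}+\xi'$.

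There are at most $T$ such steps. In each, only the right-hand side of the linear program depends on the point found in the previous step. Taking a basic solution therefore multiplies the common denominator by an integer of polynomial length. Since the cells are bounded, all numbers keep polynomial length.

Finally, make the plan integral by solving a minimum cost flow problem for its set-ups. If $\mathrm{OPT}\ge1$, then $B\le2\,\mathrm{OPT}$, and the cost is at most $(1+\varepsilon)\mathrm{OPT}$. If $\mathrm{OPT}=0$, then $B=1$. The cost is then an integer not exceeding $1/2$, so it is zero.

The numbers of states and transitions are polynomial in $L$, $k$ and $|G|$. Stored endpoints are integers in $[0,2\bar\sigma]$, so each linear program has size polynomial in $L$ and $k$. The total running time is $2^{O(k)}L^{O(1)}$. $\square$

### 4.5 Holding costs of bounded growth

The instances of Section 3 make a return free to hold at first, but costly to have left at the end. If holding costs cannot rise so sharply, a small surplus can simply be kept until the end of the horizon. A geometric grid is then enough.

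**Theorem 10** *Consider an instance of (1)–(4), with separate or joint set-ups. Let $\Lambda\ge1$ be an integer such that $h^s_\tau\le\Lambda h^s_t$ and $h^r_\tau\le\Lambda h^r_t$ whenever $t\le\tau$. For $0<\varepsilon\le1$, an integral plan of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed in time polynomial in $L$, $\Lambda$ and $1/\varepsilon$.*

**Proof** Extend the model by allowing items to be removed from inventory $\varphi$ in period $t$, at unit cost $\sum_{\tau=t}^Th^\varphi_\tau\le T\Lambda h^\varphi_t$. A complete plan of the extended model becomes an ordinary plan of the same cost if the removed items are kept in stock.

Run the dynamic program on the extended model, using only the zero shape. Replace $G$ by the numbers

$$g_0=0,\qquad g_{j+1}=\lfloor(1+\delta/\Lambda)g_j\rfloor+1$$

that do not exceed $\bar\sigma$. There are $O(|\mathcal S|\Lambda/\delta)$ of them, so the running time is as claimed.

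Define $\Gamma_b$ with $F=\emptyset$. We show by induction that each breakpoint $b$ of $x^*$ has a state with $c\eta\le\Gamma_b+2b\eta$ whose cell contains $I^*_b=z_be_\varphi$. The initial state serves for $b=0$.

From the state for the preceding breakpoint $b'$, with budget $c'$, follow $x^*$ through the block. In period $b$, remove any amount between $0$ and $\delta z_b/\Lambda$ from inventory $\varphi$. This adds at most $T\delta h^\varphi_bz_b\le T\delta B=\eta$ to the cost. For the budget

$$c=c'+\lceil(\Gamma_b-\Gamma_{b'})/\eta\rceil+1,$$

the interval (13) therefore contains $[(1-\delta/\Lambda)z_b,\,z_b]$. The largest $g_j\le z_b$ lies in this range, because $z_b\le g_{j+1}-1\le(1+\delta/\Lambda)g_j$. The state with this budget and grid point completes the induction.

The value of the dynamic program is thus at most $\mathrm{OPT}+2B/k$. A plan is recovered as in the proof of Theorem 4. $\square$

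Taking $\Lambda=1$ covers the cost structure for which Retel Helmrich et al. (2010) prove $\mathcal{NP}$-hardness.

**Corollary 11** *Uncapacitated ELSRs and ELSRj have an FPTAS when the holding costs are time-invariant, for arbitrary nonnegative set-up and unit production costs.*

## 5 Conclusion and further research

Uncapacitated lot-sizing with remanufacturing, with nonnegative set-up and linear costs, can be approximated within a factor $1+\varepsilon$ in time $2^{O(1/\varepsilon)}L^{O(1)}$, whether set-ups are separate or joint. Under ETH, the order of the exponent is optimal. With time-invariant holding costs there is an FPTAS. For separate set-ups, allowing the single cost $h^r_T$ to differ from the earlier holding costs already brings back the conditional lower bound.

We have not optimized or implemented the algorithms, and their constants and polynomial degrees are large. It would be useful to know whether merging intervals of attainable inventories also leads to a practical method. Our proofs do not cover production capacities, disposal with its own set-up cost, or general concave costs. Whether these models have schemes with the same running time is left for further research.
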